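# Genie-Free Blind Recognition of Reliably Decodable Polar Codes from an Asymptotically Optimal Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the information set of a polar code of known length $N$ from $M$ independent codewords, observed through a known binary-input symmetric channel of capacity $0<C<1$. Earlier bounds assume that all previous successive cancellation (SC) decisions are correct, and on a fixed channel they are small only when $M$ is exponential in $N$. Our bounds need no such assumption. First, if the SC block error probability is at most a known $\varepsilon<1/4$, an SC-recursive recognizer errs with probability at most $N(\sqrt\varepsilon+\sqrt{1/2-\varepsilon})^M$. Second, for small $\varepsilon$, the largest overlap between the output law of such a code and that of any other information set is within $3\varepsilon^{1/4}$ of the overlap for one uncoded channel use. Third, we allow rejection and require a wrong answer to have probability at most $\delta$ under each of the $2^N$ information sets. For small $\varepsilon$ and large $N$, the number of observations necessary and sufficient to recognize all codes with SC error probability at most $\varepsilon$ is then
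$$\max\{\log_2(N/\delta),\ C^{-1}\log_2(1/\delta)\},$$
up to a factor arbitrarily close to one. Without decodability, $e^{O(N/d)}\log N$ observations suffice for minimum distance $d$.

**Index Terms:** Polar codes, blind recognition, hypothesis testing, sample complexity, Bhattacharyya parameter.

## I. Introduction

A receiver that overhears a transmission without access to its signaling has to learn the channel code before it can decode. The amount of intercepted data is usually outside its control. It is therefore natural to ask how many noisy codewords determine the code. Cluzeau and Tillich [1] studied this question and showed that, for LDPC codes, the number is logarithmic in the length. Guarantees for identification within a given family of linear codes appear in [2].

A polar code [3] of known length is specified by its information set, which we also call its *pattern*. Methods for recognizing the pattern fall into two groups. One group tests parity relations, as is classical for linear codes [4], and supplements the tests by inheritance from shorter codes [5] or by partial orders [6]. The other group runs an SC or SC list recursion on all intercepted words and labels each position by a soft metric [7].

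The closest work is that of Tu, Yang, Feng, and Niu [8]. They interpret this metric as a log-likelihood ratio and analyze the resulting neutral position-wise rule in an ideal *SC-consistent* model, in which a genie in effect supplies the earlier source bits. Their main upper bound is
$$\Pr(\mathcal E_{\rm tot})\le\sum_{i=0}^{N-1}\Omega_i^M\le\sum_{i=0}^{N-1}\psi(Z_i)^M. \tag{1}$$
Here $\mathcal E_{\rm tot}$ is the event that the pattern is not recovered, $\Omega_i$ is the overlap between the two hypotheses at position $i$, $Z_i$ is the Bhattacharyya parameter, and $\psi$ is an explicit function. They also give lower bounds for the same rule. A subsequent paper [9] replaces $\Omega_i$ by the optimized Chernoff coefficient, in the same ideal model. All these bounds contain the term of the worst synthetic channel, which forces $M$ to be exponential in $N$.

We show that the genie and the exponential cost can both be removed. The decision rule has to change, since Proposition 1 shows that the neutral rule does need exponentially many observations. Our contributions, all for a known channel, are the following.

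1. We determine the distinguishability of a reliably decodable pattern from all other patterns. Up to a term that vanishes with the SC error probability, the worst overlap $\Omega_0$ in (1) is replaced by the overlap of the physical channel, which does not depend on $N$ (Theorem 2).

2. We prove two genie-free finite-length bounds. Theorem 3 needs $O(\log N)$ observations when the SC error probability is at most a known constant below $1/4$. Theorem 4 holds for every nonempty pattern and needs $e^{O(N/d)}\log N$ observations.

3. As our main result, we find the asymptotically exact number of observations for recognizing all patterns with sufficiently small SC error probability, when wrong answers must be rare under *every* pattern and rejection is allowed. A recognizer using $O(MN)$ SC decodings attains it (Theorems 5 and 6, Corollary 1).

Section II fixes the model. Section III develops the tests, and Section IV derives the upper and lower bounds. Section V evaluates the bounds numerically, and Section VI concludes.

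## II. Preliminaries

### A. System Model

Let $N=2^n$, and let $\log$ denote the binary logarithm. We identify an index $0\le i<N$ with the set of ones in its binary expansion, which defines $|i|$ and $j\subseteq i$. Row $g_i$ of
$$G_N=\begin{bmatrix}1&0\\1&1\end{bmatrix}^{\otimes n}$$
is the indicator of $\{j:j\subseteq i\}$. It has weight $2^{|i|}$, and its support contains coordinate $0$.

A pattern is any set $\mathcal I\subseteq\{0,\dots,N-1\}$. Its code $\mathcal C_{\mathcal I}$ is spanned by the rows $g_i$, $i\in\mathcal I$, so frozen bits are zero. For nonempty $\mathcal I$ the minimum distance is
$$d(\mathcal I)=\min_{i\in\mathcal I}2^{|i|}, \tag{2}$$
because the code contains a row of this weight and lies in the Reed–Muller code of this distance.

The receiver sees $M$ independent uniform codewords through a known binary-input memoryless symmetric channel $W$ of capacity $0<C<1$. This includes the BPSK-AWGN channel of [8]. We represent an output with log-likelihood ratio (LLR) $\lambda$ by $y=\tanh(\lambda/2)$. Let $\nu$ be its law under a uniform input. Then $\nu$ is symmetric, and the channel has density
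$$W(y|c)=1+(-1)^cy$$
with respect to $\nu$. Thus $Y_j=(-1)^{c_j}T_j$, where the $T_j$ are independent with law $W(\cdot|0)$. Put
$$L_j=2\operatorname{artanh}T_j,\qquad p=\tfrac12\int(1-|y|)\,d\nu,\qquad \theta=\int y^2\,d\nu .$$
We have $0<p<1/2$, $0<\theta<1$, and $C=\mathbb E\log(1+T_0)$.

Let $r_d$ be the maximum-likelihood (ML) error probability of the repetition code of length $d$. Then $r_1=p$, and $r_d$ is nonincreasing with limit zero. Also $r_d\ge(2p)^d/2$, since $W(y|c)\ge1-|y|$.

For vectors, $W(y|c)$ denotes the product density. Write $P_{\mathcal I}$ for the law of one received word, and $y^g$ for $y$ with the signs on the support of $g$ reversed. Then
$$W(y^g|c)=W(y|c+g). \tag{3}$$
Recognizers may be randomized.

### B. SC Decoding of Polar Codes

At position $i$, the SC decoder for a pattern $\mathcal A$ computes
$$\Lambda_i=\ln\frac{\sum_vW\big(y\,|\,(\hat u_0^{i-1},0,v)G_N\big)}{\sum_vW\big(y\,|\,(\hat u_0^{i-1},1,v)G_N\big)}, \tag{4}$$
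where $0/0$ is read as $1$. Let $b_i$ be the hard decision on $\Lambda_i$, with ties broken by independent fair coins. The decoder sets $\hat u_i=b_i$ for $i\in\mathcal A$ and $\hat u_i=0$ otherwise. It returns $\mathsf D_{\mathcal A}(y)=\hat uG_N$ in $O(N\log N)$ operations.

Let $\mathcal B_i$ be the event that the hard decision at $i$ is wrong when the true prefix is used in (4). Its probability $p_i$ is the error probability of the synthetic channel $W_i$. By (3), the joint law of these events does not depend on the source vector. Hence $\mathsf D_{\mathcal A}$ has the same block error probability for every codeword of $\mathcal C_{\mathcal A}$, namely
$$P_{\rm SC}(\mathcal A)=\Pr\Big(\bigcup_{i\in\mathcal A}\mathcal B_i\Big).$$
This quantity is nondecreasing in $\mathcal A$, and
$$\max_{i\in\mathcal A}p_i\le P_{\rm SC}(\mathcal A)\le\sum_{i\in\mathcal A}p_i,\qquad r_{2^{|i|}}\le p_i\le Z_i/2. \tag{5}$$
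The lower bound on $p_i$ follows by revealing all other source bits. In particular, $P_{\rm SC}(\mathcal A)<p$ implies $0\notin\mathcal A$.

We also use the rate of polarization [10], [11]. For every $0<\gamma<1/2$, the fraction of positions with $Z_i\le2^{-N^\gamma}$ tends to $C$, and the fraction with $Z_i\ge1-2^{-N^\gamma}$ tends to $1-C$.

### C. Binary Hypothesis Testing

For $0<s<1$, let $B_s(P,Q)=\int P^sQ^{1-s}$, and write $B=B_{1/2}$. We use three standard facts.

- With $M$ samples, each one-sided error of the neutral (threshold one) likelihood-ratio test is at most $B_s(P,Q)^M$.
- Processing the observation cannot decrease $B_s$.
- The total variation distance between the $M$-sample laws is at most $\sqrt{1-B(P,Q)^{2M}}$.

For testing a zero input against a uniform input of $W$, put
$$\Phi_s(W)=\int(1+y)^s\,d\nu,\qquad \Omega(W)=\Phi_{1/2}(W).$$
The coefficient in (1) is $\Omega_i=\Omega(W_i)$. The square of $(\sqrt{1+y}+\sqrt{1-y})/2$ lies between $1-y^2/2$ and $1-y^2/4$, so
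$$1-\theta/2\le\Omega(W)\le1-\theta/8. \tag{6}$$

The product of $t$ distinct coordinates of a received word is the output of a symmetric channel whose input is the parity of the corresponding code bits. For this channel, (6) holds with $\theta^t$ in place of $\theta$. The case $t=N$ is $W_0$.

## III. Hypothesis-Testing Analysis Without SC Consistency

This section constructs statistics whose behavior can be controlled even when earlier decisions are wrong. They follow the classical principle of sign-flip randomization tests [12].

### A. Sign Symmetry of Information Positions

**Lemma 1.** *Let $\mathcal J$ be the transmitted pattern, and let $b_i$ be the hard decisions of $\mathsf D_{\mathcal J}$.*

*(a) If $i\in\mathcal J$, then $P_{\mathcal J}$ is invariant under $y\mapsto y^{g_i}$, and $\Pr\{b_i=1\}=1/2$.*

*(b) If $i\notin\mathcal J$, then $\Pr\{b_i=1\}\le P_{\rm SC}(\mathcal J)+p_i$.*

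*Proof.* The invariance follows from (3), since $g_i\in\mathcal C_{\mathcal J}$. At a position $k<i$, replacing $y$ by $y^{g_i}$ permutes the terms of each sum in (4). At position $i$, it exchanges the two sums. If we also reverse the coin at $i$, all earlier decisions are unchanged and $b_i$ is reversed. This proves (a).

In (b), the event $b_i=1$ requires $\mathcal B_k$ for some $k\in\mathcal J\cup\{i\}$. ∎

### B. Coset Test for a Frozen Position

Let $\mathcal A$ be a candidate pattern and let $i\notin\mathcal A$. To check that $i$ is frozen, we decode both $y$ and $y^{g_i}$ and compare the likelihoods. Put $a(y)=W(y|\mathsf D_{\mathcal A}(y))$ and
$$S_{\mathcal A,i}(y)=\operatorname{sign}\big(a(y)-a(y^{g_i})\big).$$
Both decodings use the same coins, and a further fair coin defines the sign of zero. With that coin, also define
$$\sigma_i=\operatorname{sign}\sum_{j\subseteq i}L_j .$$
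The event $\sigma_i=-1$ is the error event of a receiver that knows every source bit except $u_i$. Its probability is $r_{2^{|i|}}$.

**Theorem 1.** *(a) If the transmitted pattern contains $i$, then $S_{\mathcal A,i}$ is uniform on $\{\pm1\}$ and independent of $|Y_0|$.*

*(b) If the transmitted pattern is $\mathcal A$ and $P_{\rm SC}(\mathcal A)\le\varepsilon$, where $\varepsilon>0$, then*
$$\Pr\{S_{\mathcal A,i}<\sigma_i\}\le5\sqrt\varepsilon .$$

*Proof.* Write $g=g_i$, $\mathcal C=\mathcal C_{\mathcal A}$, and $\mathsf D=\mathsf D_{\mathcal A}$. Under the hypothesis of (a), the map $y\mapsto y^g$ preserves the law of $Y$ and the value $|Y_0|$, and it negates $a(y)-a(y^g)$. This proves (a).

For (b), we may assume $\varepsilon\le1/25$. Let $X$ be the transmitted codeword. For $w\in g+\mathcal C$, define
$$H_w=\{W(Y|X+w)\ge W(Y|X)\}=\Big\{\sum_{j:w_j=1}L_j\le0\Big\}.$$

We first show that two of these events rarely occur together. By (3), $\mathsf D'(y)=\mathsf D(y^g)+g$ decodes the coset $g+\mathcal C$ with error probability at most $\varepsilon$. Suppose that $\mathsf D(Y)=X$ and that $H_w$ occurs for two different words $w$. Then some coset word $c'\ne\mathsf D'(Y)$ satisfies $W(Y|c')\ge W(Y|\mathsf D(Y))$.

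Given the coins, the density of $Y$ restricted to the event $\mathsf D(Y)=X$ is $W(y|\mathsf D(y))/|\mathcal C|$. The situation just described therefore has probability at most
$$\mathbb E_{\rm coins}\,\frac1{|\mathcal C|}\int\sum_{\substack{c'\in g+\mathcal C\\ c'\ne\mathsf D'(y)}}W(y|c')\,d\nu^N(y)\le\varepsilon,$$
because the left side is the error probability of $\mathsf D'$. Adding the probability that $\mathsf D(Y)\ne X$, we find that two of the events occur with probability at most $\rho^2$, where $\rho=\sqrt{2\varepsilon}$.

Harris's inequality [13] states that two decreasing events of independent random variables are nonnegatively correlated. Every $H_w$ is decreasing in $(L_j)$. Hence, for disjoint sets $U,U'\subseteq g+\mathcal C$,
$$\Pr\Big(\bigcup_{w\in U}H_w\Big)\Pr\Big(\bigcup_{w\in U'}H_w\Big)\le\rho^2. \tag{7}$$

We next claim that
$$\Pr\Big(\bigcup_{w\ne g}H_w\Big)\le3\rho. \tag{8}$$
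If $\Pr(H_g)>\rho/2$, this follows from (7) with $U=\{g\}$. Otherwise, apply (2) to $\mathcal A\cup\{i\}$ and use (5). Every $w\in g+\mathcal C$ is nonzero, so
$$\Pr(H_w)\le2r_{{\rm wt}(w)}\le2\max_{k\in\mathcal A\cup\{i\}}r_{2^{|k|}}\le2\max\{\varepsilon,\Pr(H_g)\}\le\rho .$$
List the coset in any order, and take the shortest initial segment whose union of events has probability greater than $\rho$. If none exists, (8) holds. If it exists, its union has probability at most $2\rho$, and by (7) the union of the remaining events has probability at most $\rho$. This proves (8).

Thus, outside an event of probability $\varepsilon+3\rho\le5\sqrt\varepsilon$, we have $\mathsf D(Y)=X$ and no $H_w$ with $w\ne g$ occurs. Note that $a(Y^g)=W(Y|\mathsf D'(Y))$. If $\mathsf D'(Y)=X+g$, then $S_{\mathcal A,i}=\sigma_i$. Otherwise $a(Y^g)<a(Y)$, and $S_{\mathcal A,i}=1$. ∎

For a reliable code, two SC decodings thus test a frozen position almost as well as a genie that reveals all other source bits. The loss does not depend on $N$ or on the quality of $W_i$.

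### C. Overlap Between Patterns

We can now identify the quantity that replaces $\max_i\Omega_i$ when the whole received word is used.

**Theorem 2.** *Let $P_{\rm SC}(\mathcal I)\le\varepsilon$, where $0<\varepsilon<p$, and let $0<s<1$. Every pattern $\mathcal J\ne\mathcal I$ satisfies*
$$\min\{B_s(P_{\mathcal I},P_{\mathcal J}),\,B_{1-s}(P_{\mathcal I},P_{\mathcal J})\}\le\Phi_s(W)+(5\sqrt\varepsilon)^s,$$
*whereas $B_s(P_{\mathcal I},P_{\mathcal I\cup\{0\}})\ge\Phi_s(W)$. In particular,*
$$\Omega(W)\le\max_{\mathcal J\ne\mathcal I}B(P_{\mathcal I},P_{\mathcal J})\le\Omega(W)+3\varepsilon^{1/4}.$$

*Proof.* We start with the lower bound, noting that $0\notin\mathcal I$. Given one symbol $t$, draw a uniform $c\in\mathcal C_{\mathcal I}$, set $y_0=(-1)^{c_0}t$, and simulate the channel on the other coordinates. This processing maps $W(\cdot|0)$ to $P_{\mathcal I}$ and $\nu$ to $P_{\mathcal I\cup\{0\}}$, which gives the bound.

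For the upper bound, suppose first that there is an $i\in\mathcal J\setminus\mathcal I$. Reduce the observation to $(S_{\mathcal I,i},|Y_0|)$. The law of $|Y_0|$ is the same under all patterns. Under $\mathcal I$ and given $|Y_0|=t$, let $\pi(t)$ and $e(t)$ be the probabilities of $S_{\mathcal I,i}=-1$ and $S_{\mathcal I,i}<\sigma_i$, respectively. The ML decision for the repetition code is at least as good as a decision from coordinate $0$ alone. Hence
$$\pi(t)\le(1-t)/2+e(t).$$
The function $f(x)=2^{s-1}(x^s+(1-x)^s)$ is increasing on $[0,1/2]$ and satisfies $f(x')\le f(x)+(x'-x)^s$ for $x\le x'$. Theorem 1 and Jensen's inequality give
$$B_s(P_{\mathcal I},P_{\mathcal J})\le\mathbb E f(\pi(|Y_0|))\le\mathbb E f\Big(\frac{1-|Y_0|}2\Big)+\mathbb E\big[e(|Y_0|)^s\big]\le\Phi_s(W)+(5\sqrt\varepsilon)^s.$$

It remains to treat $\mathcal J\subsetneq\mathcal I$. Choose $k\in\mathcal I\setminus\mathcal J$ and keep only the decision $b_k$ of $\mathsf D_{\mathcal I}$. It is uniform under $\mathcal I$, and it equals one with probability at most $\varepsilon$ under $\mathcal J$. Therefore
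$$B_{1-s}(P_{\mathcal I},P_{\mathcal J})\le2^{s-1}+\varepsilon^s.$$
This suffices, since $(1+y)^s+(1-y)^s\ge2^s$ implies $\Phi_s(W)\ge2^{s-1}$. ∎

By a union bound, ML recognition over all $2^N$ patterns errs under $\mathcal I$ with probability at most $2^N\big(\Phi_s(W)+(5\sqrt\varepsilon)^s\big)^M$. For fixed $s$ and small $\varepsilon$, the exponent in $M$ is bounded away from zero uniformly in $N$. By (6), the exponent in (1) is $O(\theta^N)$. The recognizers below also avoid the factor $2^N$ and the exhaustive search.

## IV. Performance Analysis of Genie-Free Recognition

We first give two finite-length upper bounds. We then prove the main theorem and its converse, and finally express the results through Bhattacharyya parameters.

### A. Upper Bounds on Recognition Error Probability

The set $\mathcal G_\varepsilon=\{i:p_i\le\varepsilon\}$ depends only on $W$, $N$, and $\varepsilon$. We regard it as computed offline, as in code construction.

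The *screened recursion* with parameters $(\varepsilon,\alpha)$ runs the SC recursion on all received words in parallel. It labels $i$ an information position if $i\in\mathcal G_\varepsilon$ and more than a fraction $\alpha$ of the hard decisions at $i$ equal one. In that case each word feeds back its own hard decision. Otherwise $i$ is labeled frozen and all words feed back zero. The cost is $O(MN\log N)$.

Let $\mathcal J$ be the transmitted pattern. Up to and including the first wrongly labeled position, the hard decisions coincide with those of independent runs of $\mathsf D_{\mathcal J}$. We may therefore bound the probability of a first error at $i$ by using these runs, without any conditioning. We call this the *first-error coupling*.

**Theorem 3.** *Let $0<\varepsilon<1/4$ and $\alpha=\ln(2-4\varepsilon)/\ln\frac{1-2\varepsilon}{2\varepsilon}$. For every pattern with $P_{\rm SC}(\mathcal I)\le\varepsilon$, the screened recursion satisfies*
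$$\Pr(\mathcal E_{\rm tot})\le N\Big(\sqrt\varepsilon+\sqrt{1/2-\varepsilon}\Big)^M. \tag{9}$$

*Proof.* By (5), $\mathcal I\subseteq\mathcal G_\varepsilon$, so positions outside $\mathcal G_\varepsilon$ are labeled correctly. Consider the number of ones at $i\in\mathcal G_\varepsilon$ in the coupled runs. By Lemma 1, it is ${\rm Bin}(M,1/2)$ if $i\in\mathcal I$, and it is stochastically at most ${\rm Bin}(M,2\varepsilon)$ otherwise.

The threshold $\alpha M$ defines the neutral likelihood-ratio test between the Bernoulli parameters $2\varepsilon$ and $1/2$. Their Bhattacharyya coefficient is $\sqrt\varepsilon+\sqrt{1/2-\varepsilon}$. Summing the one-sided error bounds over $i$ gives (9). ∎

The next bound assumes nothing about decodability. It uses short parity checks inherited from subblocks, an idea related to the methods of [5], [6].

**Theorem 4.** *There is a recognizer with cost $O(MN^2)$ that uses no prior information about the pattern and satisfies, for every nonempty $\mathcal I$,*
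$$\Pr(\mathcal E_{\rm tot})\le(N+n)\exp\big(-M\theta^{\Delta}/8\big),\qquad \Delta=\min\{N,\,2N/d(\mathcal I)\}.$$

*Proof.* For $i\subseteq k$, the set $Q(i,k)=\{j:j\cap k=i\}$ has $N/2^{|k|}$ elements. It meets the support of $g_l$ in $2^{|l\setminus k|}$ elements if $i\subseteq l$, and in none otherwise. Hence
$$\bigoplus_{j\in Q(i,k)}c_j=\bigoplus_{i\subseteq l\subseteq k}u_l .$$
This parity is zero if all such $l$ are frozen, and uniform otherwise. Apply the neutral test to the products $\prod_{j\in Q(i,k)}y_j$ of the $M$ words. By (6), it errs with probability at most $\exp(-M\theta^{N/2^{|k|}}/8)$.

Process the levels $w=n,n-1,\dots,0$. At level $w$, run one test for each $i$ with $|i|\le w$, using a fixed $k\supseteq i$ with $|k|=w$. Positions with $|i|=w$ receive the label given by their own test. If every test at this level reports a zero parity, label all remaining positions frozen and stop.

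Let $i^*\in\mathcal I$ minimize $|i|$, and put $w^*=|i^*|$. The output is correct if the following tests are correct:

- the test of each $i$ with $|i|\ge w^*$ at level $|i|$;
- the tests of $i^*$ at levels above $w^*$, which prevent an early stop;
- all tests at level $w^*-1$, if $w^*\ge1$, which all concern zero parities.

These are at most $N+n$ tests, and each involves at most $\Delta$ coordinates. ∎

### B. Recognition with a Guarantee for All Patterns

Theorem 3 gives no guarantee if the code is not decodable on the interceptor's channel, and the interceptor may not know whether it is. We therefore let a recognizer either output a pattern or reject. It is called *$\delta$-sound* if, under each of the $2^N$ patterns, it outputs a wrong pattern with probability at most $\delta$. Define
$$M^*(N,\delta)=\max\Big\{\log\frac N\delta,\ \frac1C\log\frac1\delta\Big\}.$$

**Theorem 5.** *For every $\eta>0$ there are positive constants $\varepsilon,c_0,N_0$, depending only on $W$ and $\eta$, with the following property. If $N\ge N_0$, $0<\delta<1$, and $M\ge(1+\eta)M^*(N,\delta)$, then there is a $\delta$-sound recognizer such that*
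$$\Pr(\mathcal E_{\rm tot})\le e^{-c_0M}\qquad\text{whenever }P_{\rm SC}(\mathcal I)\le\varepsilon .$$
*Here $\mathcal E_{\rm tot}$ includes rejection. Given $\mathcal G_\varepsilon$, the recognizer uses $O(MN)$ SC decodings.*

*Proof.* **Parameters.** Put $\zeta=\eta/(4+4\eta)$ and $\ell=\log(1/\delta)$. The hypothesis on $M$ gives
$$n+\ell\le(1-4\zeta)M,\qquad \ell\le(1-4\zeta)CM. \tag{10}$$
Take $N_0$ large enough that $\zeta M\ge1$. Set $M_1=n+\lceil\zeta M\rceil$ and $M_2=M-M_1$. Then $M_2\ge\ell+2\zeta M$.

Choose $0<\alpha<1/2$ with binary entropy $h(\alpha)\le\zeta/2$. Then choose $\xi>0$ with $(2\xi^\alpha)^\zeta\le1/4$ and $\log(1+2\xi)\le\zeta/4$. For $\zeta M\le M'\le M$, counting outcomes and using monotonicity in $q$ gives
$$\Pr\{{\rm Bin}(M',q)>\alpha M'\}\le(2\xi^\alpha)^{M'}\le4^{-M}\qquad(q\le\xi), \tag{11}$$
$$\Pr\{{\rm Bin}(M',q)\le\alpha M'\}\le2^{M'h(\alpha)}\big(\tfrac12+\xi\big)^{M'}\le2^{-M'+3\zeta M/4}\qquad\big(q\ge\tfrac12-\xi\big). \tag{12}$$

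Fix $d_0$ with $r_{d_0}\le\xi/2$, and put $\kappa=(2p)^{-d_0}\ge1$. Call $i$ *light* if $2^{|i|}<d_0$, and *heavy* otherwise. Finally, choose $\varepsilon>0$ with
$$5\sqrt\varepsilon\le\xi/2,\qquad4\kappa\varepsilon\le\xi,\qquad\kappa\varepsilon\log(2/\zeta)\le\zeta C.$$

**The recognizer.** Each step uses fresh randomness, independently for each word.

1. Run the screened recursion with parameters $(\varepsilon,\alpha)$ on the first $M_1$ words. Call the result $\mathcal A$.

2. Simulate $\lceil M/\varepsilon^2\rceil$ transmissions of the zero word and decode them by $\mathsf D_{\mathcal A}$. Require that the fraction of failures be at most $2\varepsilon$.

3. For each heavy $i\notin\mathcal A$, require that $S_{\mathcal A,i}=-1$ on at most $\alpha M_2$ of the last $M_2$ words.

4. For each light $i$, make a copy of all $M$ words, and replace the coordinates $j\subseteq i$ in the copy by independent samples from the law $(1-|y|)\,d\nu/(2p)$. Repeat Step 1 on the copy, obtaining $\mathcal A^{(i)}$. Decode all $M$ copied words by $\mathsf D_{\mathcal A^{(i)}}$, obtaining $\hat c_1,\dots,\hat c_M$. Using the original symbols, put $v_m=(-1)^{\hat c_{m,0}}y_{m,0}$, and require
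$$\prod_{m=1}^M\big(1+(1-\zeta)v_m\big)\ge1/\delta. \tag{13}$$

Output $\mathcal A$ if all requirements hold, and reject otherwise. This takes $O(MN)$ SC decodings.

**Soundness.** Let $\mathcal J$ be an arbitrary transmitted pattern.

Suppose first that $\mathcal J$ contains a light position $i$. Apply $y\mapsto y^{g_i}$ to any subset of the received words. By Lemma 1, their joint law is preserved. The copy made for $i$ is unchanged, and the corresponding values $v_m$ change sign. The average of the product in (13) over all $2^M$ subsets is one, so its expectation is one. By Markov's inequality, the recognizer outputs a pattern with probability at most $\delta$.

Now suppose that $\mathcal J$ has no light position. A wrong output requires $\mathcal J\not\subseteq\mathcal A$ or $\mathcal J\subsetneq\mathcal A$.

For the first possibility, condition on Step 1 and choose $i\in\mathcal J\setminus\mathcal A$. This position is heavy. By Theorem 1(a), its $M_2$ signs in Step 3 are independent and uniform. By (12), they pass with probability at most
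$$2^{-M_2+3\zeta M/4}\le\delta\,2^{-\zeta M}\le\delta/2.$$

For the second possibility, there are two cases. If $P_{\rm SC}(\mathcal J)>3\varepsilon$, then $P_{\rm SC}(\mathcal A)>3\varepsilon$ by monotonicity. Hoeffding's inequality shows that Step 2 passes with probability at most $e^{-2M}\le4^{-M}$.

If $P_{\rm SC}(\mathcal J)\le3\varepsilon$, observe that $\mathcal J\subsetneq\mathcal A$ forces the first error of Step 1 to lie in $\mathcal G_\varepsilon\setminus\mathcal J$. At such a position, Lemma 1(b) gives $\Pr\{b_i=1\}\le4\varepsilon\le\xi$. By the first-error coupling and (11), this event has probability at most $N4^{-M}$.

By (10), $N4^{-M}\le\delta/2$. The two possibilities together therefore have probability at most $\delta$.

**Probability of success.** Let the transmitted pattern satisfy $P_{\rm SC}(\mathcal I)\le\varepsilon$, so that $\mathcal I\subseteq\mathcal G_\varepsilon$. Lemma 1, the first-error coupling, (11), and (12) give
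$$\Pr\{\mathcal A\ne\mathcal I\}\le N\max\{4^{-M},\,2^{-M_1+3\zeta M/4}\}\le2^{-\zeta M/4}. \tag{14}$$
Given $\mathcal A=\mathcal I$, Step 2 fails with probability at most $e^{-2M}$. In Step 3, Theorem 1(b) shows that each sign is negative with probability at most $r_{d_0}+5\sqrt\varepsilon\le\xi$. That step thus fails with probability at most $N4^{-M}\le2^{-M}$.

Fix a light position $i$. Since $1-|y|\le W(y|c)$ for both inputs, the density of a copied word, given its codeword, is at most $\kappa$ times the true density. On a copied word, $\mathsf D_{\mathcal I}$ therefore errs with probability at most $\kappa\varepsilon$. Its hard decision equals one with probability at least $1/2-\kappa\varepsilon$ at a position of $\mathcal I$, and at most $2\kappa\varepsilon$ at a position of $\mathcal G_\varepsilon\setminus\mathcal I$. The copied words are independent and identically distributed, so (14) also holds for $\mathcal A^{(i)}$.

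Define $v'_m$ like $v_m$, but using the fixed decoder $\mathsf D_{\mathcal I}$. These variables are independent, and they equal the $v_m$ when $\mathcal A^{(i)}=\mathcal I$. Each $v'_m$ equals the noise variable $T_0$ of its word except with probability $\kappa\varepsilon$. The variable $\log(1+(1-\zeta)v'_m)$ lies in $[\log\zeta,1]$. By concavity of the logarithm, its mean is at least
$$(1-\zeta)\,\mathbb E\log(1+T_0)-\kappa\varepsilon\log(2/\zeta)\ge(1-2\zeta)C.$$
By (10) and Hoeffding's inequality, (13) fails with probability at most
$$2^{-\zeta M/4}+\exp\big(-8\zeta^2C^2M/\log^2(2/\zeta)\big).$$

There are at most $(n+1)^{\log d_0}\le(M+1)^{\log d_0}$ light positions. The sum of all failure probabilities is therefore at most $e^{-c_0M}$ for suitable $c_0$ and $N_0$. ∎

Step 4 recomputes the candidate without the coordinates under test. This lets the hardest positions use all $M$ words, so that $M^*$ is the maximum of two terms and not their sum.

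### C. Lower Bounds on the Number of Observations

The following converse applies to every recognizer, regardless of its complexity. Let $V={\rm Var}\log(1+T_0)$. It is finite because $(1+y)\log^2(1+y)$ is bounded.

**Theorem 6.** *Let $|\mathcal I|=K\ge1$ and $0\notin\mathcal I$. Suppose that a $\delta$-sound recognizer succeeds with probability at least $1/2$ under $\mathcal I$ and under each $\mathcal I\setminus\{k\}$, $k\in\mathcal I$. Then*
$$M\ge\log(K/\delta)-1,\qquad MC+2\sqrt{MV}+2\ge\log(1/\delta).$$

*Proof.* Under $\mathcal I$, the bit $u_k$ is zero in all $M$ words with probability $2^{-M}$. Conditioned on this event, the data have the law of the pattern $\mathcal I\setminus\{k\}$. Hence that wrong pattern is output with probability at least $2^{-M-1}$. These $K$ outputs are distinct, so $K2^{-M-1}\le\delta$.

For the second bound, apply the processing in the proof of Theorem 2 to $M$ symbols $t_m$, and accept if the recognizer outputs $\mathcal I$. This test accepts with probability at least $1/2$ under $W(\cdot|0)$ and at most $\delta$ under $\nu$.

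Put $\tau=MC+2\sqrt{MV}$. Under $W(\cdot|0)$, Chebyshev's inequality shows that the likelihood ratio $\prod_m(1+t_m)$ exceeds $2^\tau$ with probability at most $1/4$. Thus $1/2\le1/4+2^\tau\delta$. ∎

Let $M_{\rm opt}(N,\delta,\varepsilon)$ be the least $M$ for which a $\delta$-sound recognizer succeeds with probability at least $1/2$ on every pattern with $P_{\rm SC}\le\varepsilon$.

**Corollary 1.** *For every $\eta>0$ there is an $\varepsilon_0=\varepsilon_0(W,\eta)>0$ such that, for each fixed $0<\varepsilon\le\varepsilon_0$, all sufficiently large $N$, and all $0<\delta<1$,*
$$(1-\eta)M^*(N,\delta)\le M_{\rm opt}(N,\delta,\varepsilon)\le(1+\eta)M^*(N,\delta).$$

*Proof.* The upper bound follows from Theorem 5 with $\eta/2$. For the lower bound, take $\varepsilon_0<p$. By polarization, for large $N$ there is a pattern with $K\ge CN/2$ and $P_{\rm SC}\le\varepsilon$. It omits position $0$, and all its subsets also have $P_{\rm SC}\le\varepsilon$. Theorem 6 gives
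$$M\ge\log(N/\delta)-\log(4/C),\qquad C^{-1}\log(1/\delta)\le M+O(\sqrt M).$$
The first inequality forces $M\to\infty$ uniformly in $\delta$. Hence $M^*\le(1+o(1))M$. ∎

For comparison, we bound the error of the neutral rule of [8] on a fixed code.

**Proposition 1.** *On the AWGN channel, if $0\notin\mathcal I$, the neutral position-wise rule satisfies*
$$\Pr(\mathcal E_{\rm tot})\ge\tfrac12-\sqrt{M\theta^N},$$
*with or without the genie.*

*Proof.* Let $t_m$ be the product of all coordinates of word $m$. The rule labels position $0$ an information position when $\prod_m(1+t_m)<1$. Almost surely, $\prod_m(1+t_m)\prod_m(1-t_m)<1$. If $u_0$ were uniform, the two products would have the same law, so this label would have probability at least $1/2$. Freezing $u_0$ changes the probability by at most $\sqrt{1-\Omega_0^{2M}}$, which is at most $\sqrt{M\theta^N}$ by (6). ∎

No sharper analysis of that rule can therefore remove its exponential cost. Our upper bounds do not contradict the lower bounds of [8], [9], which concern position-wise tests on the synthetic channels.

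### D. Connection to Classical Bhattacharyya Parameters

The next corollary is the direct counterpart of (1).

**Corollary 2.** *(a) If $\sum_{i\in\mathcal I}Z_i\le z$ for a known $0<z<1/2$, the screened recursion achieves*
$$\Pr(\mathcal E_{\rm tot})\le N\Big(\frac{\sqrt z+\sqrt{1-z}}{\sqrt2}\Big)^M.$$

*(b) Let $\mathcal I$ consist of the $\lceil RN\rceil$ positions with the smallest Bhattacharyya parameters for a fixed symmetric design channel $W'$, where $0<R<C(W')<1$. If $W'=W$, then $(1+\eta)\log N$ observations give vanishing error for every $\eta>0$. For any fixed $W$, even one with $C<R$, $\exp(N^{1/2+o(1)})$ observations give vanishing error.*

*Proof.* Part (a) is Theorem 3 with $\varepsilon=z/2$, by (5).

In (b), for every $0<\gamma<1/2$ and large $N$, all $i\in\mathcal I$ satisfy $Z_i(W')\le2^{-N^\gamma}$. If $W'=W$, then $P_{\rm SC}(\mathcal I)\to0$, and Theorem 5 applies with $\eta/2$ and $\delta=1/2$. In general, apply (5) and $r_d\ge(2p)^d/2$ to $W'$. They give $d(\mathcal I)\ge N^{1/2-o(1)}$, and Theorem 4 applies. ∎

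The logarithmic bound does not extend to rates above capacity. The proof uses the standard argument for polar wiretap codes [14].

**Proposition 2.** *Let $\mathcal I_K$ consist of $K$ positions with the smallest $Z_i$. Fix $C<R<1$ and $0<\gamma<1/2$. If $K=\lceil RN\rceil$ and $M\le2^{N^\gamma}$, the success probabilities of any recognizer under $\mathcal I_K$ and $\mathcal I_{K+1}$ sum to at most $1+o(1)$.*

*Proof.* Fix $\gamma<\gamma'<1/2$. Let $\mathcal I$ be either pattern, with frozen set $\mathcal F$. For large $N$, polarization gives $Z_i\ge1-2^{-N^{\gamma'}}$ for all $i\in\mathcal F$.

Let the source vector $U$ be uniform. Then $Y$ has law $\nu^N$, and each value of $U_{\mathcal F}$ gives a sign-reversed copy of $P_{\mathcal I}$. The chain rule and the inequality $C(W_i)\le\sqrt{1-Z_i^2}$ from [3] yield
$$D(P_{\mathcal I}\|\nu^N)=I(U_{\mathcal F};Y)\le\sum_{i\in\mathcal F}C(W_i)\le N2^{(1-N^{\gamma'})/2}.$$
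By Pinsker's inequality, both $M$-sample laws are within $o(1)$ of $\nu^{NM}$ in total variation, and hence within $o(1)$ of each other. ∎

## V. Numerical Results

The values in this section are evaluations of the proved bounds, not simulations.

Consider BPSK on the AWGN channel at $E_s/N_0=0$ dB, and any polar code whose SC block error probability on this channel is at most $10^{-2}$. Here $p\approx0.0786$, so position $0$ is frozen. Moreover, $\theta\le1-2p<0.84271$. With $\varepsilon=10^{-2}$, bound (9) equals $N\cdot0.8^M$. Proposition 1 and Theorem 3 give the following comparison.

| $N$ | Neutral rule: error at least $0.4$ for | Screened recursion: error at most $0.01$ for |
|---|---|---|
| 64 | $M\le500$ | $M\ge40$ |
| 256 | $M\le10^{17}$ | $M\ge46$ |
| 1024 | $M\le10^{74}$ | $M\ge52$ |

Both procedures cost $O(N\log N)$ per word. The screened recursion uses the stated bound on the SC error probability, which the neutral rule does not. Theorem 5 protects against a failure of this assumption, but its constants are not optimized and we make no numerical claim for it. The table does not cover the list recognizers of [7], [9].

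## VI. Conclusion

On a known symmetric channel, neither the SC-consistent assumption nor an exponential number of observations is needed to recognize a reliably decodable polar code. For small SC error probability and large $N$, the optimal number of observations under $\delta$-soundness is $\max\{\log(N/\delta),\,C^{-1}\log(1/\delta)\}$, up to a factor arbitrarily close to one. The first term is the cost of seeing a one at every information position. The second is the cost of confirming that position $0$ is frozen.

Without decodability, $e^{O(N/d)}\log N$ observations suffice, while some codes of rate above capacity need more than $2^{N^\gamma}$ for every $\gamma<1/2$. The exact number in that regime is not determined here.
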